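# On the number of measurements in sparse recovery by a finitely generated gauge

Claude

*Autonomous unpublished manuscript*

Minimizing a polyhedral gauge under $m$ linear measurements is a linear program with $m$ equality constraints and one variable per generator of the gauge. This paper asks how small $m$ can be, for a given number of generators, if every $k$-sparse vector of $\mathbb R^n$ must be the unique solution for its own exact measurements. The signs are arbitrary, and the gauge and the matrix are chosen together. The $\ell_1$ ball has $2n$ generators and, for $k\ge2$, needs order $k\log(n/k)$ measurements. We construct a polytope with at most $2n$ vertices for which $O(k^2)$ measurements suffice, whatever $n$ is. With $(1+\delta)n$ generators, $0<\delta\le 1$, $k$ fixed and $n$ large, the optimal number is $k/(2\delta)+O(\log(2/\delta))$. For norms and $k\ge2$, the logarithm cannot be removed with $2n+O(n/\log n)$ vertices, whereas $O(kn)$ vertices allow $O(k^3)$ measurements.

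**Keywords:** atomic norm - basis pursuit - gauge recovery - neighborly polytope - solution uniqueness - sparse vector.

**AMS MSC 2020:** 52B12, 90C05, 90C25, 94A12.

**Table of contents**

1. Introduction
2. Polyhedral tools
3. Gauge recovery
4. Norm recovery
5. Conclusion

## 1 Introduction

In [10; 2017], J.Ch. Gilbert characterized the unique solutions to

$$(P_f)\qquad \inf\,\{f(x): Ax=b\},$$

where $A$ is an $m\times n$ matrix and $f$ is the gauge of a polyhedron containing the origin and given by its inner description

$$\mathcal B=\operatorname{co}\{c_i:i\in I\}+\operatorname{cone}\{d_j:j\in J\}.$$

We call the $c_i$ and $d_j$ the *generators* of $f$. Their number $N$, together with $m$, fixes the size of the linear program by which $(P_f)$ is solved and uniqueness is tested in [10; §4.4]. Basis pursuit corresponds to the $2n$ generators $\pm e_j$.

Other gauges are usually introduced to recover other kinds of signals [3; 2012]. We ask what this freedom brings for ordinary sparse vectors, once the number of generators is limited. Let $\Sigma_k$ be the set of vectors of $\mathbb R^n$ with at most $k$ nonzero components, where $1\le k\le n$. The pair $(A,f)$ *recovers* $\Sigma_k$ if every $\bar x\in\Sigma_k$ has $f(\bar x)<\infty$ and is the unique solution to $(P_f)$ with $b=A\bar x$. Define

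$$m_*(n,k,N):=\min\{m:\text{some }(A,f)\text{ with at most }N\text{ generators recovers }\Sigma_k\}.$$

Let $m_*^{\rm s}(n,k,N)$ be the same minimum restricted to norms, that is, to polytopes $\mathcal B=-\mathcal B$.

For the $\ell_1$ norm, order $k\log(n/k)$ measurements are sufficient [2, 5] and, when $2\le k\le n/2$, necessary for every matrix. The necessity is due to Linial and Novik [15; 2006] and to Foucart, Pajor, Rauhut, and Ullrich [7; 2010]. Traonmilin, Gribonval, and Vaiter [17; 2024] showed that $\ell_1$ is optimal among coercive continuous convex regularizers, for criteria based on restricted isometry that do not depend on the matrix.

The logarithm is known to disappear in two other settings. For *nonnegative* vectors, $2k+1$ moments suffice, as shown by Donoho and Tanner [6; 2005] and Fuchs [9; 2005]. For signed vectors, Prony's algebraic method uses $2k$ measurements [8; §2.2]. It is also known that linear programs with enough auxiliary constraints can imitate general computations [1] and continuous piecewise affine maps [11]. These facts do not bound $m_*$, where signs are free and every equality constraint is paid for by a measurement. We know of no earlier study of this quantity.

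Our first result (proposition 3.4) is that, for all $n$ and $k$,

$$m_*(n,k,2n)\le 10^4k^2. \tag{1.1}$$

A linear program with as many variables as basis pursuit can thus recover $\Sigma_k$ with a number of equations that does not depend on $n$.

With fewer generators, we find the optimum, including its leading constant (propositions 3.1 and 3.5). For $0<\delta\le1$ and $n\ge n_0(k,\delta)$,

$$\frac{k}{2\delta}-1\ \le\ m_*\big(n,k,(1+\delta)n\big)\ \le\ \frac{k}{2\delta}+C\,2^kk^5\log\frac2\delta . \tag{1.2}$$

Here and below, $C$ denotes an absolute constant.

For large $n$, the polytope behind (1.1) cannot be centrally symmetric. Indeed, for $k\ge2$ and $E\ge0$ (propositions 4.1 and 4.3),

$$m_*^{\rm s}\big(n,k,2(n+E)\big)\ge\frac k{160}\min\Big\{\frac nE,\ \log\frac nk\Big\},\qquad m_*^{\rm s}(n,k,10kn)\le Ck^3. \tag{1.3}$$

The constructions rest on the nonnegative case. If $u$ is sparse and $\bar x+u\ge0$, then $\bar x+u$ can be decoded from few moments. The difficulty is to make the program find such a $u$ by itself, with few equations, although the components of $\bar x$ may have arbitrarily different magnitudes.

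These results concern exact data. Recovery with a bounded $\ell_1$ approximation factor requires order $k\log(n/k)$ measurements for any decoder [4, 7], and we make no claim on conditioning. Note also that (1.1) improves on $\ell_1$ only when $\log n$ is large compared with $k$.

## 2 Polyhedral tools

### 2.1 Notation

We write $[1:n]:=\{1,\dots,n\}$, $\|x\|_0$ for the number of nonzero components of $x$, $x^\pm:=\max(\pm x,0)$, and $\mathbf 1$ for a vector of ones. Logarithms are natural unless a base is shown. The *summation matrix* $H$ of a map $h$ between finite sets is defined by $(Hx)_q:=\sum_{h(j)=q}x_j$.

Let the generators be the columns $g_i$ of a matrix $G$. Set $\gamma_i=1$ for the points and $\gamma_i=0$ for the directions. Since $0\in\mathcal B$,

$$f(x)=\min\{\gamma^{\mathsf T}z: Gz=x,\ z\ge0\}. \tag{2.1}$$

Conversely, if the columns of $G$ positively span $\mathbb R^n$ and $\gamma>0$, then (2.1) is the gauge of the polytope $\operatorname{co}\{g_i/\gamma_i\}$. A gauge that recovers $\Sigma_k$ is finite at every $\pm e_j$, hence everywhere, so that $N\ge n+1$.

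### 2.2 Active generators and moments

Let $T(x)$ be the union of the supports of the solutions to (2.1), and let $V(x):=\operatorname{span}\{g_i:i\in T(x)\}$. We say that these $g_i$ are *active* at $x$. By averaging, some solution has support exactly $T(x)$. Point 1 below is a form of the injectivity condition of [10; proposition 4.10].

**Lemma 2.1 (active generators)** *Let $f$ be given by (2.1) and finite on $\mathbb R^n$.*

1) *If $\bar x$ is the unique solution to $(P_f)$, then $\dim V(\bar x)\le m$.*

2) *For all $x,v\in\mathbb R^n$, there is $t>0$ such that $x':=x+tv$ has the following properties: $T(x)\subset T(x')$, and $v=G\theta$ for some $\theta$ that vanishes outside $T(x')$ and is positive on $T(x')\setminus T(x)$.*

PROOF. 1) Let $z$ be a solution to (2.1) at $\bar x$ with support $T(\bar x)$. Let $v=G\theta$, with $\theta$ supported in $T(\bar x)$ and $Av=0$. For small $t>0$ we have $z\pm t\theta\ge0$, so that $f(\bar x+tv)+f(\bar x-tv)\le2f(\bar x)$. Uniqueness gives $v=0$. Hence $A$ is injective on $V(\bar x)$.

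2) Choose $t>0$ such that $f$ is affine on $[x,x+2tv]$. The average of solutions to (2.1) at the two ends is a solution at $x'$, which gives $T(x)\subset T(x')$. Take $\theta=(z'-z)/t$, where $z$ and $z'$ are solutions at $x$ and $x'$ with supports $T(x)$ and $T(x')$. □

We fix one such $t$ for each $(x,v)$ and write $x\oplus v:=x+tv$.

The *moment matrix of order $\ell$* on $[1:Q]$ is $M:=(q^i)_{0\le i\le2\ell,\ 1\le q\le Q}$. The next lemma is the classical neighborliness argument for cyclic polytopes used in [6, 9]. The vector $v$ may have any signs.

**Lemma 2.2 (moments)** *There is $\kappa=\kappa(\ell,Q)>0$ such that $\|u-v\|_1\le\kappa\|M(u-v)\|_1$ whenever $u\ge0$ and $\|v\|_0\le\ell$. In particular, $Mu=Mv$ then implies $u=v$.*

PROOF. Let $U$ be the support of $v$. The polynomial $\prod_{q\in U}(\tau-q)^2$ vanishes on $U$ and is at least $1$ at the other integers. Pairing its coefficients with $M(u-v)$ bounds $\sum_{q\notin U}u_q$ by a multiple of $\|M(u-v)\|_1$. The columns of $M$ indexed by $U$ are independent, so the remaining components of $u-v$ are bounded likewise. There are finitely many sets $U$. □

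### 2.3 From linear programs to gauges

A *decoding program* with $m$ equations and $N$ variables consists of matrices $F\in\mathbb R^{m\times N}$, $L\in\mathbb R^{m\times n}$, $X\in\mathbb R^{n\times N}$ and costs $\gamma^1,\dots,\gamma^s\in\mathbb R^N_+$. We require that, for every $\bar x\in\Sigma_k$, the system

$$Fz=L\bar x,\qquad z\ge0 \tag{2.2}$$

be feasible and that every lexicographic minimizer of the costs on (2.2) have the *output* $Xz=\bar x$. All equations are counted, including those with a zero right-hand side. The program is *symmetric* if its variables come in pairs with equal costs and with opposite columns in $F$ and $X$.

**Lemma 2.3 (equations become measurements)** *A decoding program with $m$ equations and $N$ variables yields a matrix with at most $m$ rows and a polytope with at most $N$ vertices whose gauge recovers $\Sigma_k$. This gauge is a norm if the program is symmetric.*

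PROOF. If $m\ge n$, take the identity matrix and the convex hull of the columns of $X$. Assume now that $m<n$.

We first merge the costs, a standard device [16]. For each $Z\subset[1:N]$, fix a finite generating set of the cone $\{d:Fd=0,\ d_Z\ge0\}$. Set $\gamma:=\sum_l\varepsilon^l\gamma^l+\varepsilon^{s+1}\mathbf 1>0$. For small $\varepsilon>0$, each of these generators $d$ whose costs are lexicographically negative has $\gamma^{\mathsf T}d<0$. At a minimizer of $\gamma^{\mathsf T}z$ on (2.2), every feasible direction therefore has lexicographically nonnegative costs. Such a minimizer is lexicographic and satisfies $Xz=\bar x$.

Next, fix an $m\times n$ matrix $L'$ of rank $m$ and set

$$A:=L+\eta L',\qquad F_\eta:=F+\eta L'X .$$

For small $\eta>0$, the matrix $A$ has rank $m$. Consider the problem

$$\min\{\gamma^{\mathsf T}z:F_\eta z=A\bar x,\ z\ge0\}. \tag{2.3}$$

A minimizer $\bar z$ of $\gamma^{\mathsf T}z$ on (2.2) is feasible for (2.3). Hence any solution $z$ to (2.3) satisfies $\gamma^{\mathsf T}z\le\gamma^{\mathsf T}\bar z$ and $Fz-L\bar x=\eta L'(\bar x-Xz)$.

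Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation, the multiple depending only on the constraint matrix. Applied to (2.2) together with $\gamma^{\mathsf T}z\le\gamma^{\mathsf T}\bar z$, it gives a constant $\kappa'$, independent of $\bar x$ and $\eta$, such that

$$\|Xz-\bar x\|\le\kappa'\|Fz-L\bar x\|\le\kappa'\eta\|L'\|\,\|Xz-\bar x\|.$$

For small $\eta$, it follows that $Xz=\bar x$ and $Fz=L\bar x$.

Finally, let $A^\dagger$ be a right inverse of $A$ and put

$$G:=X+A^\dagger(F-LX).$$

Then $AG=F_\eta$, and $Gz=\bar x$ for every solution $z$ to (2.3). In particular, the columns of $G$ positively span $\mathbb R^n$. For the gauge (2.1), the solutions to $(P_f)$ are the images under $G$ of those to (2.3), so $\bar x$ is the only one. In the symmetric case, the columns of $G$ come in opposite pairs with equal weights. □

We shall build programs in *layers*. Layer $l$ has its own variables $z^l\ge0$, a nonnegative cost on them, and equations that are linear in $(\bar x,z^1,\dots,z^l)$. A *run* is a sequence $z^1,z^2,\dots$ in which each term solves its layer, the earlier terms being fixed.

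Suppose that, for every $\bar x\in\Sigma_k$, every run can be continued to the last layer and then has the output $\bar x$. Then the layers form a decoding program. Indeed, a lexicographic minimizer is a run: otherwise one could improve its first nonoptimal layer and continue from there.

## 3 Gauge recovery

### 3.1 A lower bound

Representing both $e_j$ and $-e_j$ with nonnegative coefficients creates a linear relation between generators. When there are few relations, some representations must be long.

**Proposition 3.1 (lower bound)** *If $(A,f)$ recovers $\Sigma_k$ and $f$ has $n+E$ generators, then*

$$m\ \ge\ n\Big(1-\big(1-\tfrac1{2E}\big)^k\Big)\ \ge\ \frac{kn}{k+2E}.$$

PROOF. For a subspace $V$, let $\nu(V)$ be the dimension of the space of linear relations between the generators lying in $V$. Then $0\le\nu(V)\le E$.

Fix $x$, and let $\Delta$ be the largest of the $2n$ numbers $\dim V(x\oplus(\pm e_j))-\dim V(x)$. We claim that

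$$n-\dim V(x)\le2E\Delta. \tag{3.1}$$

Start from $V_0:=V(x)$. As long as $V_l\ne\mathbb R^n$, choose $e_j\notin V_l$ and set

$$V_{l+1}:=V_l+V(x\oplus e_j)+V(x\oplus(-e_j)).$$

The dimension grows by at most $2\Delta$. Write $e_j=G\theta$ and $-e_j=G\theta'$ as in lemma 2.1. Since $e_j\notin V_l$, some $g_i\notin V_l$ has $\theta_i\ne0$. This index is not in $T(x)$, so $\theta_i>0$ and $\theta'_i\ge0$. Hence $\theta+\theta'$ is a relation between generators of $V_{l+1}$ that involves one outside $V_l$, and $\nu(V_{l+1})>\nu(V_l)$. The process therefore stops within $E$ steps, which proves (3.1).

Applying (3.1) $k$ times from $x=0$, we reach a point $\bar x\in\Sigma_k$ with $n-\dim V(\bar x)\le n(1-\frac1{2E})^k$. Conclude with point 1 of lemma 2.1 and the inequality $(1-a)^k\le1/(1+ka)$ for $a\in[0,1]$. □

### 3.2 Locating the support

The next proposition is the main step. In each of its rounds, very unequal weights make one unlocated component dominate the other unlocated ones, and the ratio of two moments gives its position. Heavy-tailed weights serve a similar purpose in [14]. The components already located may be far larger, so they are absorbed by variables whose range was set in the earlier rounds. A round may return wrong positions, but never more than four.

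**Proposition 3.2 (locator)** *Let $h:[1:n]\to[1:Q]$ have the summation matrix $H$. There are layers with at most $160k^2$ equations and $16kQ+152k^2$ variables, and a linear function $w\in\mathbb R^Q$ of these variables, with the following property. For every $\bar x\in\Sigma_k$, every run can be completed and then satisfies*

$$w\ge H|\bar x|\qquad\text{and}\qquad\|w\|_0\le8k .$$

PROOF. *Construction.* Let $M$ be the moment matrix of order $9k$ on $[1:Q]$, $\kappa$ its constant in lemma 2.2, and $\|M\|$ its $\ell_1$ operator norm. Set $\varepsilon:=1/(8Q)$ and $\Lambda:=4\kappa/\varepsilon$. Choose $\eta>0$ such that

$$\Lambda\|M\|k\eta\le\varepsilon\qquad\text{and}\qquad(k+2)\eta\le\varepsilon/2 .$$

Start with $w^0:=0$. In round $r\in[1:2k]$, put $\omega_j:=\eta^{-3jr}$, $\Omega:=\operatorname{diag}(\omega_j)$, and $c:=\omega_nw^{r-1}$. For each sign $\sigma=\pm1$, use two layers. The first one is

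$$\begin{cases}\min\ \mathbf 1^{\mathsf T}\xi+\Lambda\|d\|_1\\ M(\xi+\zeta)+d=M(\sigma H\Omega\bar x+c)\\ M(\zeta+\zeta')=2Mc\\ \xi,\zeta,\zeta'\in\mathbb R^Q_+,\end{cases} \tag{3.2}$$

where $d$ is written as a difference of two nonnegative vectors. The second one is

$$\min\Big\{\sum_qq^2p_q:\ \sum_qp_q=\sum_q\xi_q,\ \ \sum_qq\,p_q=\sum_qq\,\xi_q,\ \ p\in\mathbb R_+^Q\Big\}. \tag{3.3}$$

Denote its variable by $p^{(\sigma)}$ and set

$$w^r:=\frac k\eta\big(c+p^{(1)}+p^{(-1)}\big),\qquad w:=w^{2k}.$$

Each of the $4k$ pairs of layers has $36k+4$ equations and $4Q+36k+2$ variables, which gives the announced sizes.

*Feasibility and sparsity.* Problem (3.2) is feasible with $\zeta=\zeta'=c$, and (3.3) with $p=\xi$. If $\xi=0$, then $p=0$. Otherwise, let $\tau:=\sum q\xi_q/\sum\xi_q$ and $a:=\lfloor\tau\rfloor$. On the feasible set of (3.3), the cost differs by a constant from $\sum(q-a)(q-a-1)p_q$. This sum is nonnegative and vanishes only for

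$$p_q=(1-|q-\tau|)^+\ \mathbf 1^{\mathsf T}\xi , \tag{3.4}$$

which is therefore the solution. Hence $w^r\ge w^{r-1}\ge0$ and $\|w^r\|_0\le4r$.

*Most rounds are clear.* Let $S_r$ be the set of indices $j$ with $w^{r-1}_{h(j)}<k|\bar x_j|$. These sets decrease with $r$ and lie in the support of $\bar x$. It suffices to prove that $S_{2k+1}=\varnothing$.

Put $\varphi_j(r):=\log_{1/\eta}|\bar x_j|+3jr$. A round with $S_r\ne\varnothing$ is *clear* if only one $j\in S_r$ has $\varphi_j(r)$ within $1$ of the maximum over $S_r$. Otherwise there are two such indices, and we charge the round to the larger one.

An index $j$ charged in round $r$ is never charged again. Indeed, every $i<j$ in $S_r$ has $\varphi_i(r)\le\varphi_j(r)+1$, hence $\varphi_i(r')\le\varphi_j(r')-2$ for all $r'>r$. Thus at most $k$ rounds are charged. It remains to show that each clear round removes an index from $S_r$.

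*Progress in a clear round.* Let $j$ be the maximizer, $q:=h(j)$, $\sigma:=\operatorname{sign}\bar x_j$, and $\mu:=\omega_j|\bar x_j|\ge|\bar x_j|$. If $c_q\ge\eta\mu$, then $w^r_q\ge k\mu$ and $j\notin S_{r+1}$. Assume therefore that $c_q<\eta\mu$, and write

$$v:=\sigma H\Omega\bar x+c=v'+\mu e_q+v''.$$

Here $v'$ collects $c$ and the contribution of the indices outside $S_r$, while $v''$ comes from $S_r\setminus\{j\}$. The definition of $S_r$ gives $0\le v'\le2c$. Since the round is clear, $\|v''\|_1\le k\eta\mu$.

The point $(\xi,\zeta,\zeta',d)=(\mu e_q,\,v',\,2c-v',\,Mv'')$ is feasible for (3.2), with cost at most $(1+\varepsilon)\mu$. Every solution therefore satisfies

$$\mathbf 1^{\mathsf T}\xi\le(1+\varepsilon)\mu\qquad\text{and}\qquad\|d\|_1\le2\mu/\Lambda .$$

Both $c$ and $v$ have at most $9k$ nonzero components. Lemma 2.2 gives $\zeta+\zeta'=2c$ and $\|\xi+\zeta-v\|_1\le\varepsilon\mu/2$. Consequently

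$$\xi_q\ \ge\ v_q-2c_q-\varepsilon\mu/2\ \ge\ \big(1-(k+2)\eta-\varepsilon/2\big)\mu\ \ge\ (1-\varepsilon)\mu .$$

It follows that $|\tau-q|\le2\varepsilon Q/(1-\varepsilon)<1/2$. By (3.4), $p^{(\sigma)}_q\ge(1-\varepsilon)\mu/2\ge\eta\mu$. Again $w^r_q\ge k\mu$, so $j\notin S_{r+1}$. □

### 3.3 As many generators as the $\ell_1$ ball

To save variables, we locate two digits of an index separately. Partition $[1:n]$ into $n'$ blocks, and let $x_\beta$ be the restriction of $x$ to the block $\beta$. For $u\in\mathbb R^{n'}$, let $Pu\in\mathbb R^n$ be equal to $u_\beta$ on the block $\beta$.

Give the blocks distinct labels $(h_1(\beta),h_2(\beta))\in[1:Q]^2$, where $Q:=\lceil\sqrt{n'}\,\rceil$. For $i=1,2$, let $H_i$ be the summation matrix of $h_i$. Let $w^{(i)}$ be given by proposition 3.2 for the map sending $j$ to the $i$th label of its block. With $M$ as in that proposition, consider

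$$M(H_iu+s^{(i)})=Mw^{(i)},\qquad u\ge0,\quad s^{(i)}\ge0\qquad(i=1,2). \tag{3.5}$$

The two locators and (3.5) use at most $358k^2$ equations and, apart from $u$, at most $34kQ+304k^2$ variables.

**Lemma 3.3 (sparse shift)** *Let $\bar x\in\Sigma_k$. After any run of the two locators, every solution to (3.5) has $\|u\|_0\le64k^2$. Moreover, every $u$ with $0\le u_\beta\le\|\bar x_\beta\|_1$ for all $\beta$ is part of a solution.*

PROOF. By lemma 2.2, (3.5) means that $H_iu+s^{(i)}=w^{(i)}$. Each label therefore takes at most $8k$ values on the support of $u$. For the second claim, proposition 3.2 gives $H_iu\le w^{(i)}$. □

**Proposition 3.4 (dimension-free recovery)** *For all $n\ge k$, there are a matrix with at most $10^4k^2$ rows and a polytope with at most $2n$ vertices whose gauge recovers $\Sigma_k$.*

PROOF. If $n\le10^4k^2$, take the identity matrix and the $\ell_1$ norm. Otherwise, use $n'=\lceil n/2\rceil$ blocks of size at most $2$. Let $M'$ be the moment matrix of order $129k^2$ on $[1:n]$. After the two locators, add one layer with zero cost, made of (3.5) and

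$$M'\alpha=M'(\bar x+Pu),\qquad\alpha\in\mathbb R^n_+ .$$

The output is $\alpha-Pu$.

This layer is feasible, with $u_\beta=\|\bar x_\beta\|_1$ and $\alpha=\bar x+Pu$. At any feasible point, lemma 3.3 gives $\|\bar x+Pu\|_0\le129k^2$. Hence $\alpha=\bar x+Pu$ by lemma 2.2, and the output is $\bar x$.

There are at most $617k^2$ equations. Since $Q\le\sqrt n$ and $k\le\sqrt n/100$, the number of variables is at most

$$n+n'+34k\sqrt n+304k^2\le2n .$$

Apply lemma 2.3. □

### 3.4 The optimal constant

Proposition 3.1 suggests that each nonzero component of $\bar x$ should activate about $1/(2\delta)$ generators. We arrange this by a change of basis in blocks of size about $1/\delta$: an isolated component activates one half of its block or the other, according to its sign.

**Proposition 3.5 (few generators)** *For $k\ge1$ and $0<\delta\le1$, there is $n_0(k,\delta)$ such that (1.2) holds for all $n\ge n_0(k,\delta)$.*

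PROOF. The lower bound follows from proposition 3.1, since $kn/(k+2\delta n)\to k/(2\delta)$ as $n\to\infty$.

For the upper bound, let $B$ be the least even integer larger than $\max(2,1/\delta)$, and let $n':=\lceil n/B\rceil$. Pad $\bar x$ with zeros to get $n'$ blocks of size $B$. The padding is removed from the output at the end. After the two locators, we add two layers.

*First layer: computing $u^*_\beta:=\|\bar x_\beta^-\|_1$.* Choose a family $\mathcal Y$ of subsets of $[1:B]$ such that, for any two disjoint sets of total size at most $k$, some $Y\in\mathcal Y$ contains the first and avoids the second. A uniformly random subset does this for a given pair with probability at least $2^{-k}$, and there are at most $(2B+1)^k$ pairs. Hence $|\mathcal Y|\le C2^kk\log B$ is possible, as in [13].

Let $(S_Yx)_\beta$ be the sum of the components of $x_\beta$ at the positions in $Y$. Then

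$$u^*_\beta=\max_{Y\in\mathcal Y}\ -(S_Y\bar x)_\beta. \tag{3.6}$$

For $t\in[1:65k^2]$, let $K_t$ be the summation matrix of $\beta\mapsto h_1(\beta)+t\,h_2(\beta)$, viewed as a map into $[1:66k^2Q]$. Let $M''$ be the moment matrix of order $65k^2$ on this set. The layer minimizes $\mathbf 1^{\mathsf T}u$ subject to (3.5) and

$$M''s^{t,Y}=M''K_t(u+S_Y\bar x),\qquad s^{t,Y}\ge0\qquad\text{for all }t\text{ and }Y\in\mathcal Y .$$

By lemma 3.3 and (3.6), $u^*$ is feasible.

Let $u$ be feasible. The set $Z$ of blocks on which $u$ or $\bar x$ is nonzero has at most $65k^2$ elements. Lemma 2.2 therefore gives $K_t(u+S_Y\bar x)=s^{t,Y}\ge0$. Two distinct blocks have the same image for at most one value of $t$, so each $\beta\in Z$ is separated from the rest of $Z$ by some $t$. Hence $u_\beta+(S_Y\bar x)_\beta\ge0$ for all $Y$. By (3.6), $u\ge u^*$. Every solution of the layer thus has $u=u^*$.

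*Second layer: decoding.* Let $R$ act on each block by

$$(Rx)_i:=\sum_{i'\ne i}x_{i'}\quad(i\le B/2),\qquad(Rx)_i:=x_i\quad(i>B/2).$$

If $Rx=0$ on a block, then the second half of $x$ vanishes and each component in the first half equals the sum of that half. Since $B\ge4$, this forces $x=0$. So $R$ is invertible.

The vector $v:=R\bar x+Pu^*$ is nonnegative and vanishes on the blocks where $\bar x$ does. Consider a block in which $\bar x$ has a single nonzero component $a$. Away from the position of that component, $v$ equals $a^+$ on the first half and $a^-$ on the second. Any other block on which $v\ne0$ contains at least two nonzero components of $\bar x$. Hence $v$ is supported in a set $U$ that is the union of at most $k$ half-blocks and at most $k$ single indices.

Number the half-blocks, and let $\chi(j)$ be the number of the one containing $j$. Let the rows of $\Phi$ be the functions

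$$j\mapsto\chi(j)^aj^c\quad(0\le a,c\le2k)\qquad\text{and}\qquad j\mapsto j^c\quad(0\le c<kB/2+k).$$

The layer has zero cost and reads

$$\Phi\alpha=\Phi(R\bar x+Pu),\qquad\alpha\ge0 .$$

The output is $R^{-1}(\alpha-Pu)$.

The point $\alpha=v$ is feasible. The first group of rows spans a product of squares that vanishes on $U$ and is positive elsewhere, so any feasible $\alpha$ is supported in $U$. Since $|U|\le kB/2+k$, the second group of rows gives $\alpha=v$. The output is $\bar x$.

*Sizes.* The number of equations is at most $kB/2+C2^kk^5\log B$, where $B\le1/\delta+4$. The number of variables is $n'(B+1)+O_{k,B}(\sqrt n)$. Since $1/B<\delta$, this is at most $(1+\delta)n$ for large $n$. Apply lemma 2.3. □

## 4 Norm recovery

### 4.1 Few vertices

The proof below reduces the problem to a volume comparison of the kind used for $\ell_1$ in [7, 15]. The additional work consists in showing that, unless many generators are active, most indices control the sign of a generator of their own.

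**Proposition 4.1 (lower bound for norms)** *Let $2\le k\le n$, and let $f$ be a norm whose unit ball has $2(n+E)$ vertices. If $(A,f)$ recovers $\Sigma_k$, then*

$$m\ge\frac k{160}\min\Big\{\frac nE,\ \log\frac nk\Big\},$$

*where $n/0:=+\infty$.*

PROOF. Put $\lambda:=\frac1{80}\min\{n/E,\log(n/k)\}$, and suppose that $m<\lambda k/2$. Since $m\ge k$, we have $\lambda>2$.

The generators form $n+E$ opposite pairs. For a subspace $V$ spanned by generators, we now let $\nu(V)$ be the number of pairs in $V$ minus $\dim V$. This function is nondecreasing, with values in $[0,E]$.

*Two extremal choices.* Let $x_0$ maximize $\dim V(x)-\lambda\|x\|_0$ on $\Sigma_k$. Comparison with $x=0$ and lemma 2.1 give $\|x_0\|_0\le m/\lambda<k/2$. Set $r:=\lfloor(k+2)/4\rfloor$, so that

$$k/5\le r\le k/2\qquad\text{and}\qquad\|x_0\|_0+2r\le k .$$

If $x$ differs from $x_0$ in at most $l\le2r$ components, then $x\in\Sigma_k$ and

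$$\dim V(x)\le\dim V(x_0)+\lambda l. \tag{4.1}$$

Among the subspaces spanned by generators and containing $V(x_0)$, let $V$ maximize $\nu(V)-\dim V/(20\lambda)$. Comparison with $V(x_0)$ gives $\dim V\le m+20\lambda E\le n/2$. For every $W\supset V$ spanned by generators,

$$\nu(W)-\nu(V)\le\frac{\dim W-\dim V}{20\lambda}. \tag{4.2}$$

*One generator per index.* Choose $J\subset[1:n]$ such that $(e_j)_{j\in J}$ is a basis modulo $V$. Then $|J|\ge n/2$. By (4.1) applied to $x_0\oplus e_j$, each $e_j$ is, modulo $V$, a linear combination of generators taken from at most $\lambda$ pairs outside $V$. Fix these expansions, and let $\Gamma_j$ be the span of the generators in the expansion of $e_j$.

The coefficient matrix, with rows indexed by $J$ and columns by the pairs, has rank $|J|$. A nonzero term of a nonzero maximal minor provides generators $\hat g_j\notin V$, $j\in J$, from distinct pairs. We choose their signs so that $\hat g_j$ has a positive coefficient in the expansion of $e_j$.

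*A random chain.* Draw $j_1,\dots,j_{2r}$ independently and uniformly from $J$. Let $\sigma_l=1$ for $l\le r$ and $\sigma_l=-1$ for $l>r$. Define

$$x_l:=x_{l-1}\oplus(\sigma_le_{j_l}),\qquad W_l:=V+V(x_l)+\Gamma_{j_1}+\dots+\Gamma_{j_l},\qquad W_0:=V .$$

The spaces $W_l$ increase. By (4.1) and (4.2),

$$\dim W_l-\dim V\le4\lambda r\qquad\text{and}\qquad\nu(W_l)-\nu(V)\le r/5 .$$

So $W_l$ contains at most $5\lambda r$ pairs outside $V$.

Call step $l$ *irregular* if $\nu(W_l)>\nu(W_{l-1})$. There are at most $r/5$ such steps. Call it a *hit* if $\hat g_{j_l}\in W_{l-1}$. Given the past, a hit has probability at most

$$\rho:=\frac{10\lambda r}n\le\frac1{16}\sqrt{k/n}.$$

Therefore

$$\mathbb P(\text{at least }r/2\text{ hits})\le4^r\rho^{r/2}\le(k/n)^{r/4}. \tag{4.3}$$

Suppose that step $l$ is neither irregular nor a hit. The pairs in $W_l\setminus W_{l-1}$, each represented once, are then independent modulo $W_{l-1}$. Modulo this space, $\sigma_le_{j_l}$ is a positive combination of generators active at $x_l$, by lemma 2.1. Comparison with its fixed expansion shows that $\sigma_l\hat g_{j_l}$ is active at $x_l$, hence at $x_{2r}$.

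*Volume comparison.* Let $\|\cdot\|_A$ be the norm on the range of $A$ with unit ball $A(\mathcal B)$. Since $x_{2r}$ is recovered, linear programming duality gives a vector $y$ with $y^{\mathsf T}Ag\le1$ for every generator $g$, with equality for those active at $x_{2r}$. Put

$$b':=\sum_{l\le r}A\hat g_{j_l},\qquad b'':=\sum_{l>r}A\hat g_{j_l}.$$

If there are fewer than $r/2$ hits, then

$$\|b'-b''\|_A\ge y^{\mathsf T}(b'-b'')\ge2r-2\Big(\frac r5+\frac r2\Big)>\frac r2 .$$

On the other hand, $b'$ and $b''$ are independent and identically distributed in the ball of radius $r$. By the usual volume bound, this ball can be partitioned into at most $9^m$ sets of diameter at most $r/2$. So $\|b'-b''\|_A\le r/2$ with probability at least $9^{-m}$.

With (4.3), we obtain $9^{-m}\le(k/n)^{r/4}$. Hence $m\ge k\log(n/k)/44>\lambda k/2$, a contradiction. □

**Remark 4.2** Asymmetry alone does not explain (1.1). Suppose that $f(x)=\sum_j(a_jx_j^++a'_jx_j^-)$, with positive weights, recovers $\Sigma_k$. Then so does the weighted $\ell_1$ norm $f(x)+f(-x)$, and proposition 4.1 applies with $E=0$. Generators off the coordinate axes are needed.

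### 4.2 Linearly many vertices

In a symmetric program, a group of variables can be forced to share the sign of a linear form in $\bar x$. One form may vanish at $\bar x$, so we use $k$ of them.

**Proposition 4.3 (dimension-free recovery by a norm)** *For all $n\ge k$, there holds $m_*^{\rm s}(n,k,10kn)\le Ck^3$.*

PROOF. Take $(A,f)$ from proposition 3.4, with $m\le10^4k^2$ rows. Write $f$ as in (2.1), with $\gamma=\mathbf 1$ and $N\le2n$ generators.

The forms $\psi_t(x):=\Lambda\sum_jj^{t-1}x_j$, $t\in[1:k]$, have no common zero on $\Sigma_k\setminus\{0\}$. By compactness, we can choose $\Lambda$ such that

$$\max_t|\psi_t(x)|\ge f(x)+f(-x)\qquad\text{on }\Sigma_k .$$

Use sign-free variables $\alpha^t,\beta^t\in\mathbb R^N$ and $s_t\in\mathbb R$, each written as a difference of nonnegative variables. Impose

$$\mathbf 1^{\mathsf T}(\alpha^t+\beta^t)+s_t=\psi_t(\bar x),\qquad AG(\alpha^t+\beta^t)=0\qquad(t\in[1:k]),\qquad\sum_tAG\alpha^t=A\bar x .$$

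The first cost is $\sum_t(\|\alpha^t\|_1+\|\beta^t\|_1+|s_t|)$ and the second is $\sum_t(\|\alpha^t\|_1+\|\beta^t\|_1)$. The output is $\frac12\sum_tG(\alpha^t-\beta^t)$.

The first cost is at least $\sum_t|\psi_t(\bar x)|$. Equality means that all nonzero components of $(\alpha^t,\beta^t,s_t)$ have the sign of $\psi_t:=\psi_t(\bar x)$, and that there are none if $\psi_t=0$. In that case, the vectors

$$z:=\sum_{\psi_t>0}\alpha^t-\sum_{\psi_t<0}\beta^t,\qquad z':=\sum_{\psi_t>0}\beta^t-\sum_{\psi_t<0}\alpha^t$$

are nonnegative and satisfy $AGz=A\bar x=-AGz'$. The second cost is then

$$\mathbf 1^{\mathsf T}z+\mathbf 1^{\mathsf T}z'\ge f(\bar x)+f(-\bar x).$$

Since $(A,f)$ recovers $\pm\bar x$, equality forces $Gz=\bar x=-Gz'$. The output is then $\frac12G(z-z')=\bar x$.

Both lower bounds are attained together. Choose $t$ maximizing $|\psi_t|$, and solutions $z$ and $z'$ to (2.1) at $\bar x$ and $-\bar x$. Set $(\alpha^t,\beta^t)=(z,z')$ if $\psi_t\ge0$, and $(\alpha^t,\beta^t)=(-z',-z)$ otherwise. Set the other $\alpha$'s and $\beta$'s to zero, and let the $s$'s complete the equations. They have the required signs by the choice of $\Lambda$.

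We have thus a symmetric decoding program with $(k+1)m+k$ equations and $2k(2N+1)\le10kn$ variables. Apply lemma 2.3. □

Equivalently, there is a dictionary $D$ with at most $5kn$ columns and a matrix $A$ with $O(k^3)$ rows such that, for all $\bar x\in\Sigma_k$, every solution $z$ to $\min\{\|z\|_1:ADz=A\bar x\}$ satisfies $Dz=\bar x$.

## 5 Conclusion

The dependence on $n$ in exact sparse recovery by $\ell_1$ minimization is not forced by convexity, nor by the number of generators. It disappears for suitable polytopes with $(1+\delta)n$ vertices, at the optimal price of about $k/(2\delta)$ measurements when $k$ is fixed, $\delta$ is small and $n$ is large. For $k\ge2$, it persists for all norms with $2n+O(n/\log n)$ vertices.

Two gaps remain. We do not know whether the exponent in (1.1) is optimal: our only lower bound with $2n$ generators is the trivial $2k$, valid for $n\ge2k$. Nor do we know whether a norm with $2(1+\delta)n$ vertices can recover $\Sigma_k$ from a number of measurements depending only on $k$ and $\delta$, for every $\delta>0$.
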